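# Exact clustering for random dot product graphs without a planted partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood, modularity and cut criteria define a best partition for every graph, but computing it is usually considered intractable unless the graph has planted blocks. We show that continuous latent positions also make it tractable. For every dense random dot product graph whose latent distribution has a bounded density, the exact maximum likelihood blockmodel partition can be found in average polynomial time, by an algorithm that is correct on all graphs. The same holds for least squares and minimum bisection and, in dimension at least two, for the degree-corrected likelihood and two-class modularity. We also show that all but a vanishing part of the blockmodel posterior can be listed in polynomial time. For minimum bisection we treat graphs of polylogarithmic degree whose latent density is small near the optimal cut.

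## 1 Introduction

A standard way to summarize a network is to divide its vertices into a few classes. The division is often defined as the maximizer of a criterion, such as a blockmodel likelihood, the modularity, or the number of edges that stay inside two equal halves. These definitions make sense whether or not the network was generated with classes, but the resulting optimization problems are difficult. Minimum bisection and two-class modularity, for example, are NP-hard [14, 6].

Lyzinski, Sussman, Tang, Athreya and Priebe [21] proved a row-wise error bound for the adjacency spectral embedding and deduced that it clusters a stochastic blockmodel with no errors. They contrasted this with likelihood methods, which they regarded as intractable on large graphs. For a general random dot product graph, where there need be no blocks to recover, they obtained convergence of the cluster centers, and proposed those centers as a blockmodel approximation of the graph.

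In that general model, a clustering without errors still has a natural meaning: every vertex should receive the label it has in the exact optimum of the criterion. We show that such a clustering can be computed, in three settings:

- for dense random dot product graphs with any bounded latent density, and for smooth kernels under a transversality condition, we find all optimal partitions (Theorems 2.6 and 2.7);
- for sparse random dot product graphs with a small density near the optimal cut, we find a minimum bisection (Theorem 4.1);
- for a Bayesian blockmodel fitted to a dense graph, we compute the posterior on partitions to inverse polynomial accuracy (Theorem 5.1).

Exact algorithms for partitioning random graphs have mostly relied on a planted solution [7, 5, 12, 23, 1]. When the signal is strong, that solution also maximizes the likelihood [3]. Coja-Oghlan [9] finds a minimum bisection in the planted model even when it differs slightly from the planted one; see also [10]. Bilu, Daniely, Linial and Saks [4] solve dense instances of maximum cut exactly when every vertex prefers its side by a fixed proportion. In these settings, all or almost all vertices have a clear preference for one class.

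Without such separation, the statistical theory of the optimal blockmodel fit is well developed [8, 28], but the general algorithms are approximate. Those of [2, 13] lose $\epsilon n^2$ edges, and take exponential time if $\epsilon$ is small enough to force exactness. The bound of [21] does not close this gap either. At least of the order of $\sqrt n$ vertices lie within the embedding error of a class boundary. Their optimal labels depend on individual edges and on one another, and searching over them costs $\exp(\Omega(\sqrt n))$. To our knowledge, no polynomial-time exact algorithm was known for any of the five problems in Theorem 2.6.

Our main technical result, Lemma 2.5, controls the boundary far below the scale of the embedding error. It shows that in every locally optimal partition satisfying a mild regularity condition, only $O(t)$ vertices come within $t$ edges of changing class, for all $t$ down to order $\log n$. A recursive spectral embedding then halves the set of undecided vertices at each step, at the price of a bounded number of guesses.

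Several ingredients have precedents. The step at a single scale is a form of weak regularity [13]. Recursing on undecided vertices appears in the approximation schemes of [15, 17], and the shrinking sets resemble the containers of [18]. Our regularity condition is the margin condition of [22] with exponent one. The proof of Lemma 2.5 uses Maurey's sampling method [26] and the principle that compression implies generalization [20]. Its new feature is that the algorithm itself supplies the compression, so that the bound at coarse scales proves the bound at the next finer scale with no loss in the constant.

## 2 Setting and main theorem

We first define the graph models, then the criteria, and then state the main results. The number of classes $K\ge2$ and the dimension $d$ are fixed. Running times count arithmetic operations on real numbers, with spectral decomposition as a polynomial-time primitive.

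### 2.1 Random dot product graphs and the adjacency spectral embedding

**Definition 2.1 (Latent position graph).** Let $F$ be a distribution on a compact convex set $\mathcal X\subset\mathbb R^d$, and let $\kappa:\mathcal X^2\to[0,1]$ be symmetric and measurable. Draw $X_1,\dots,X_n$ independently from $F$. Given these positions, $A$ is symmetric with zero diagonal, and the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\kappa(X_i,X_j)$.

If $x^\top y\in[0,1]$ on $\mathcal X^2$ and $\kappa(x,y)=\rho\,x^\top y$, this is a *random dot product graph* [29]. We write $A\sim\mathrm{RDPG}(F,\rho)$, or $A\sim\mathrm{RDPG}(F)$ when $\rho=1$.

**Definition 2.2 (Adjacency spectral embedding).** The embedding of $A$ into $\mathbb R^d$ is $\hat X=\hat V|\hat S|^{1/2}$, where the diagonal matrix $\hat S$ holds the $d$ eigenvalues of $A$ of largest modulus and $\hat V$ holds corresponding orthonormal eigenvectors. The rows of $\hat X$ are $\hat X_i^\top$, and $X$ is the matrix with rows $X_i^\top$.

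### 2.2 Clustering

For a labeling $z\in[K]^n$, let $T(z)=(O,\pi)$, where
$$\pi_k=\frac1n\#\{i:z_i=k\},\qquad O_{kl}=\frac1{n^2}\sum_{i,j}A_{ij}\mathbf 1\{z_i=k,\ z_j=l\},$$
and put $O_k=\sum_lO_{kl}$. We use the following sets.

- $\mathcal T$ is the compact set of pairs $(O,\pi)$ with $\pi$ a probability vector, $O$ symmetric, and $0\le O_{kl}\le\pi_k\pi_l$. Distances in $\mathcal T$ are in the maximum norm.
- $\mathcal T^n$ is the subset on which $n\pi$ and $n^2O$ are integral and $O_{kk}\le\pi_k(\pi_k-1/n)$. It has polynomial size and contains every $T(z)$.
- $\mathcal T_\delta$ is the subset of $\mathcal T$ on which $\pi_k\ge\delta$ and $\delta\le O_{kl}/(\pi_k\pi_l)\le1-\delta$ for all $k,l$. We set $\mathcal T^\circ=\bigcup_{\delta>0}\mathcal T_\delta$.

**Definition 2.3 (Criteria).** We consider five continuous functions $\Phi$ on $\mathcal T$.

- **(C1)** *Blockmodel likelihood* [3]: $\Phi=\sum_{k,l}\pi_k\pi_l\,\psi\big(O_{kl}/(\pi_k\pi_l)\big)$, with $\psi(p)=p\log p+(1-p)\log(1-p)$.
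- **(C2)** *Least squares:* the same expression with $\psi(p)=p^2$.
- **(C3)** *Degree-corrected likelihood* [16]: $\Phi=\sum_{k,l}O_kO_l\,\psi\big(O_{kl}/(O_kO_l)\big)$, with $\psi(p)=p\log p$.
- **(C4)** *Modularity* [24]: $K=2$ and $\Phi=\sum_k\big(O_{kk}-O_k^2/(O_1+O_2)\big)$.
- **(C5)** *Minimum bisection:* $K=2$ and $\Phi=O_{11}+O_{22}-2|\pi_1-\pi_2|$.

The quantity to be maximized is $Q(z)=\Phi_n(T(z))$. Here $\Phi_n=\Phi$, except that in (C1) and (C2) we replace $\pi_k^2$ by $\pi_k(\pi_k-1/n)$ because there are no loops.

Thus $n^2Q/2$ is the exact profile log-likelihood in (C1). In (C5), moving a vertex changes $O_{11}+O_{22}$ by at most $2/n$, so the maximizers are exactly the minimum bisections. In all cases $\Phi_n-\Phi\to0$ uniformly on $\mathcal T^n$.

At an optimum, each vertex chooses its class by comparing linear functions of its numbers of neighbors in the classes. The next definition describes this situation. For $v\in\mathbb R^K$, let $\operatorname{gap}(v)$ be the largest coordinate minus the second largest.

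**Definition 2.4 (Stable and regular labelings).** A *rule* is a pair $(\theta,b)\in[-\frac12,\frac12]^{K\times K}\times[-1,1]^K$. Under a labeling $z$, it gives vertex $i$ the score vector $f_i(z)$ with coordinates
$$f_{ik}(z)=\sum_{j=1}^nA_{ij}\theta_{kz_j}+nb_k .$$
Put $N_z(t)=\#\{i:\operatorname{gap}(f_i(z))\le t\}$.

The labeling is *$s$-stable* if $z_i=\arg\max f_i(z)$ whenever $\operatorname{gap}(f_i(z))>s$.

Add a new vertex $0$, with its position and edges drawn from the model. Let $p_z(u)$ be the conditional probability, given $X$ and $A$, that $\operatorname{gap}(f_0(z))\le u$. The labeling is *$\phi$-regular* if $p_z(u)\le\phi u/n$ for all $u\ge1$.

We *attach* rules to each $\tau\in\mathcal T^\circ$ as follows. For (C1)–(C4), write the differential of $\Phi$ at $\tau$ as
$$\tfrac12\sum_{k,l}\theta'_{kl}\,dO_{kl}+\sum_kb'_k\,d\pi_k,$$
with $\theta'$ symmetric. The attached rule is $(\theta',b')/c_\tau$, where $c_\tau=2+2\max_{k,l}\{|\theta'_{kl}|,|b'_k|\}$. For (C5), the attached rules are $\theta=I/2$ and $b=(b_1,0)$, with $|b_1|\le1/2$.

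### 2.3 Main theorems

The following lemma passes from the behavior of a new vertex to that of the observed vertices. It makes no assumption on $F$ or $\kappa$.

**Lemma 2.5.** *There is an absolute constant $C_0$ with the following property. For $\phi,B\ge1$ there is $C=C(K,\phi,B)$ such that, for every latent position graph with $n\ge2$ and every $s\ge1$, with probability at least $1-n^Ce^{-s}$,*
$$N_z(t)\le C_0\phi\,t$$
*simultaneously for all rules, all $t\ge s$, and all labelings $z$ that are $\phi$-regular and $Bt$-stable for the rule.*

**Remark.** A union bound over the $K^n$ labelings is of no use when $t=o(n)$. The lemma reaches $t$ of order $\log n$, although each score has random fluctuations of order $\sqrt n$. It will be important that $C_0$ does not depend on $B$.

**Theorem 2.6 (RDPG).** *For each of (C1)–(C5) there is a deterministic algorithm, depending only on the criterion and on $K$, that returns all maximizers of $Q$ on every graph.*

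*Let $A\sim\mathrm{RDPG}(F)$, where $F$ has a bounded Lebesgue density, and suppose $d\ge2$ for (C3) and (C4). Then there is $C=C(F,K)$ such that the running time satisfies*
$$\mathbb P\big(\mathrm{Time}(A)>n^Ce^{Cs}\big)\le e^{-s}\qquad\text{for all } n\ge2,\ s\ge0. \tag{2.1}$$

In particular, the running time is polynomial with probability $1-n^{-c}$ for any fixed $c$. It is also polynomial on average in the sense of Levin [19]. The algorithm is told neither $F$ nor $d$. We do not assume that clusters are separated, or that the limiting optimization problem has a unique or isolated solution.

To state the result for other kernels, call a tuple $\mu=(\mu_1,\dots,\mu_K)$ of nonnegative measures a *population partition* if its sum is $F$. Define $T(\mu)$ by $\pi_k=\mu_k(\mathcal X)$ and $O_{kl}=\iint\kappa\,d\mu_k\,d\mu_l$. For continuous $\kappa$, weak compactness shows that $\Phi(T(\mu))$ attains a maximum $\Phi^*$. We call its maximizers *optimal*. A rule assigns to $\mu$ the functions
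$$g_k(x)=\sum_l\theta_{kl}\int\kappa(x,y)\,d\mu_l(y)+b_k .$$

**Theorem 2.7 (Smooth kernels).** *The same algorithm satisfies (2.1), with $C=C(F,\kappa,K)$, on any latent position graph such that*

**(A0)** *$F$ has a bounded density and $\kappa$ is continuously differentiable;*

**(A1)** *every optimal $\mu$ has $T(\mu)\in\mathcal T^\circ$, and for every rule attached to $T(\mu)$ and all $k\ne l$, the function $g_k-g_l$ and its gradient have no common zero in $\mathcal X$.*

Assumption (A1) says that the scores of two classes cross transversally. The kernel may have infinite rank and need not be positive definite.

**Example 1 (Dense RDPG).** Let $d=1$ and let $F$ be uniform on $[0.70,0.71]$. All edge probabilities lie between $0.49$ and $0.505$, and there are no communities. Theorem 2.6 gives the exact minimum bisection, and the exact maximum likelihood partition for each $K$, in polynomial time with high probability. The same is true for an interval of any positive length. At length zero the graph is Erdős–Rényi, and no polynomial-time exact algorithm is known.

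## 3 Proof of Theorems 2.6 and 2.7

We prove two deterministic lemmas and use them to establish Lemma 2.5. We then show that optimal labelings are stable and that nearly optimal labelings are regular.

Two facts are used throughout. Changing one label changes every score by at most $1$. If $\|v-v'\|_\infty\le a$, then the gaps of $v$ and $v'$ differ by at most $2a$, and the two vectors have the same argmax when $\operatorname{gap}(v)>2a$.

A *container* is a pair $(y,U)$ consisting of a labeling and a set of vertices. It *contains* the labelings that agree with $y$ outside $U$. The next two lemmas hold for every graph. They also hold for induced subgraphs, with $n$ unchanged in the definitions of $f$ and $T$.

**Lemma 3.1.** *Let $0<\epsilon<1$. Given a container $(y,U)$, one can compute in time $n^{C(K,\epsilon)}$ a set of at most $C(K,\epsilon)$ of its labelings with the following property. Every $z$ in the container has a representative $\hat z$ in this set such that, for every rule,*
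$$\|T(\hat z)-T(z)\|\le8\epsilon,\qquad \sum_{i\in U}\|f_i(\hat z)-f_i(z)\|_\infty^2\le3K\epsilon^2|U|^3 .$$

*Proof.* Let $m=|U|\ge1$, and let $A_U$ be the adjacency matrix on $U$. Since $\|A_U\|_F\le m$, at most $\epsilon^{-2}$ of its eigenvalues exceed $\epsilon m$ in modulus. Let $V\subset\mathbb R^U$ be spanned by their eigenvectors, the all-ones vector, and the columns of $A_{UU^c}Y$, where $Y$ is the membership matrix of $y$ outside $U$. Let $\Pi$ be the orthogonal projection onto $V$. Write $Z\in\{0,1\}^{U\times K}$ for the membership matrix of $z$ on $U$.

The matrices $\Pi Z$ lie in a ball of radius $\sqrt m$ in a space of dimension at most $K(\epsilon^{-2}+K+1)$. The same is true for partial labelings. Label the vertices of $U$ one at a time, and after each step keep one partial labeling in each occupied grid cube of diameter $\epsilon/(2\sqrt m)$. Polynomially many are kept, and the accumulated error is at most $\epsilon\sqrt m/2$. At the end, keep one labeling in each occupied cube of diameter $\epsilon\sqrt m/2$. This leaves boundedly many labelings, and each $Z$ has a representative $\hat Z$ for which $E=Z-\hat Z$ satisfies $\|\Pi E\|_F\le\epsilon\sqrt m$.

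The norm of $A_U$ on $V^\perp$ is at most $\epsilon m$. Hence
$$\|A_UE\|_F\le m\cdot\epsilon\sqrt m+\epsilon m\sqrt{2m}\le3\epsilon m^{3/2}.$$
The score differences on $U$ are the rows of $A_UE\theta^\top$, which gives the second bound. For the first, note that
$$n^2\big(O(z)-O(\hat z)\big)=Z^\top A_UE+E^\top A_U\hat Z+Y^\top A_{U^cU}E+E^\top A_{UU^c}Y .$$
The first two terms have entries of modulus at most $3\epsilon m^2$, and the last two at most $\epsilon nm$. Finally, the entries of $\mathbf 1^\top E$ have modulus at most $\epsilon m$. ∎

**Lemma 3.2.** *Let $\Lambda,s\ge1$ and fix a rule. In time $n^\alpha$, with $\alpha=\alpha(K,\Lambda)$, one can compute a list of containers with $|U|\le400\Lambda^2s$ and a list of labelings, called alarms, with the following properties.*

*(a) For each alarm $\hat z$ there is $t\ge s$ such that $\hat z$ is $400\Lambda^2t$-stable and $N_{\hat z}(t)>\Lambda t$.*

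*(b) If an $s$-stable labeling $z$ lies in no listed container, then $N_z(t)>\Lambda t$ for some $t\ge s$, and $\|T(\hat z)-T(z)\|\le1/\Lambda$ for some alarm $\hat z$.*

*Proof.* We build a tree. A node at level $R$ is a container with $|U|\le R$. It *holds* $z$ if it contains $z$ and $\operatorname{gap}(f_i(z))\le R$ for all $i\in U$. The root has level $3n$ and has every vertex in $U$, so it holds every labeling. Nodes with $R<400\Lambda^2s$ are not expanded, and they form the list of containers.

At any other node $(y,U)$, put
$$a=\frac{R}{400\Lambda^2}\ge s,\qquad M=10\Lambda a .$$
Apply Lemma 3.1 with $\epsilon=\epsilon(K,\Lambda)$ so small that $8\epsilon\le1/\Lambda$ and $3K\epsilon^2R^3\le\Lambda a^3$. Process each representative $\hat z$ as follows.

1. If $\hat z$ is not $3R$-stable, discard it.
2. Otherwise, if for some $t\ge3a$ more than $3\Lambda t$ vertices of $U$ have $\operatorname{gap}(f_i(\hat z))\le t$, record $\hat z$ as an alarm.
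3. Otherwise, set $y'_i=\arg\max f_i(\hat z)$ and then $y''_i=\arg\max f_i(y')$ for $i\in U$, with $y'=y''=y$ outside $U$. Let $U'=\{i\in U:\operatorname{gap}(f_i(y'))\le3M\}$. If $|U'|\le R/2$, make $(y'',U')$ a child at level $R/2$.

The tree has bounded degree and depth at most $\log_2(3n)$, which gives the running time. Part (a) holds because $3R=1200\Lambda^2a\le400\Lambda^2t$.

For (b), suppose that the node holds an $s$-stable $z$, and let $\hat z$ be its representative. Call $i\in U$ *exceptional* if $\|f_i(\hat z)-f_i(z)\|_\infty>a$. There are at most $\Lambda a$ exceptional vertices.

The representative survives step 1. Indeed, its scores are within $R$ of those of $z$. If $\operatorname{gap}(f_i(\hat z))>3R$, then $\operatorname{gap}(f_i(z))>R\ge s$. Thus $i\notin U$, and
$$\hat z_i=z_i=\arg\max f_i(z)=\arg\max f_i(\hat z).$$

If $\hat z$ becomes an alarm, then $N_z(t+2a)>3\Lambda t-\Lambda a\ge\Lambda(t+2a)$, so both conclusions of (b) hold.

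Suppose instead that step 3 is reached. A nonexceptional vertex with $\operatorname{gap}(f_i(\hat z))>3a$ has $y'_i=z_i$. Hence $y'$ and $z$ differ in at most $\Lambda a+9\Lambda a=M$ places. It follows that $y''=z$ outside $U'$, and that $\operatorname{gap}(f_i(z))\le5M\le R/2$ on $U'$. A nonexceptional vertex of $U'$ has $\operatorname{gap}(f_i(\hat z))\le5M+2a\le52\Lambda a$. Since step 2 raised no alarm,
$$|U'|\le156\Lambda^2a+\Lambda a\le R/2 .$$
The child is therefore created, and it holds $z$. Descending from the root proves (b). ∎

*Proof of Lemma 2.5.* Rounding the entries of a rule toward zero, to multiples of $1/n$, changes every gap by at most $4$. This replaces $\phi$ by $5\phi$, $B$ by $B+4$, and $t$ by an integer between $t+4$ and $6t$. There are polynomially many rounded rules. It therefore suffices to fix one rule and to prove $N_z(t)\le\lambda t$ for integers $t\ge s$, where
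$$\lambda=\lceil14e^3\phi\rceil .$$

Suppose that some $z$ violates this bound, and take the largest integer $t$ at which it does so. Then
$$z\text{ is }\phi\text{-regular and }Bt\text{-stable},\qquad N_z(t)>\lambda t,\qquad N_z(u)\le2\lambda u\ \text{ for all real }u\ge t. \tag{3.1}$$
We fix $t$ and bound the probability that some $z$ satisfies (3.1). Put
$$L=400(4\lambda)^2(B+1),\qquad q=\lceil2L^2\log(8KLt)\rceil .$$

*Tests.* Let $S$ be a set of $t$ vertices. Apply Lemma 3.2 to the graph with $S$ deleted, with parameters $4\lambda$ and $(B+1)t$. This gives at most $n^\alpha$ containers, each with $|U|\le Lt$. A *test* consists of one of these containers $(y,U)$ and a sequence $(j_r,k_r)_{r\le q}$ in $U\times[K]$. A vertex $i\in S\cup\{0\}$ *passes* the test if $\operatorname{gap}(\tilde f_i)\le3t$, where
$$\tilde f_{ik}=nb_k+\sum_{j\notin S\cup U}A_{ij}\theta_{ky_j}+\frac{|U|}q\sum_{r=1}^qA_{ij_r}\theta_{kk_r}.$$
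If $U$ is empty, the sequence and the last sum are omitted.

Condition on the positions outside $S$ and on the edges among those vertices. The tests are then fixed, and the rows $(A_{ij})_{j\notin S}$, for $i\in S\cup\{0\}$, are independent and identically distributed. Let $\tilde p$ be the conditional probability that vertex $0$ passes a given test. Call $S$ *bad* if all its vertices pass a common test with $\tilde p\le14\phi t/n$. The expected number of bad sets is at most
$$\binom nt n^\alpha(KLt)^q\Big(\frac{14\phi t}n\Big)^t\le n^\alpha(KLt)^q(14e\phi)^t. \tag{3.2}$$

*A violation produces many bad sets.* Let $z$ satisfy (3.1), and let $S$ be any set of $t$ vertices with $\operatorname{gap}(f_i(z))\le t$. We claim that $S$ is bad.

Deleting $S$ changes each score by at most $t/2$. The restriction of $z$ is therefore $(B+1)t$-stable. For $u\ge t$, it has at most $2\lambda(u+t)\le4\lambda u$ vertices of gap at most $u$. By Lemma 3.2(b), it lies in one of the containers $(y,U)$ computed without $S$.

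Choose $j_1,\dots,j_q$ independently and uniformly from $U$, and set $k_r=z_{j_r}$. For any fixed row $(A_{ij})_j$, we always have $\|\tilde f_i-f_i(z)\|_\infty\le2Lt$. Over the choice of the $j_r$, Hoeffding's inequality gives
$$\mathbb P\big(\|\tilde f_i-f_i(z)\|_\infty>t\big)\le2Ke^{-q/(2L^2)}\le\frac1{4Lt}.$$
Thus all vertices of $S$ pass with probability at least $3/4$. Applying the same two bounds to the row of vertex $0$, and using regularity, we obtain
$$\mathbb E\,\tilde p\le p_z(5t)+\frac{p_z(3t+4Lt)}{4Lt}\le\frac{7\phi t}n .$$
So $\tilde p\le14\phi t/n$ with probability at least $1/2$. Some choice of the $j_r$ has both properties, which proves the claim.

Consequently, (3.1) produces at least $\binom{\lambda t}t\ge\lambda^t$ bad sets. By (3.2) and Markov's inequality, its probability is at most $n^\alpha(KLt)^qe^{-2t}$. Since $q\log(KLt)=O(\log^2(2t))$, this is at most $C'n^\alpha e^{-t}$ with $C'=C'(K,\phi,B)$. Summing over $t\ge s$ completes the proof. ∎

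We next connect the criteria with stability.

**Lemma 3.3.** *For $\delta>0$ there is a computable $n_0(\delta)$ such that the following holds on every graph with $n\ge n_0(\delta)$, for all $s\ge\log n$.*

*Under (C1)–(C4), suppose that $T(z)\in\mathcal T_\delta$ and that no change of one label increases $n^2Q$ by more than $s$. Then $z$ is $s$-stable for the rule attached to $T(z)$.*

*Under (C5), every maximizer is $1$-stable for a rule $\theta=I/2$, $b=(b_1,0)$ with $|b_1|\le1/2$ and $2nb_1\in\mathbb Z$.*

*Proof.* Let $D\in\mathbb R^K$ count the neighbors of vertex $i$ in each class. Moving $i$ from class $k$ to class $l$ changes $\pi$ by $(e_l-e_k)/n$, and changes $O$ by $\big((e_l-e_k)D^\top+D(e_l-e_k)^\top\big)/n^2$. Near $\mathcal T_\delta$, the second derivatives of $\Phi_n$ are bounded and $\nabla\Phi_n-\nabla\Phi=O(1/n)$. With $\tau=T(z)$, the change in $n^2Q$ is therefore
$$c_\tau\big(f_{il}(z)-f_{ik}(z)\big)+O_\delta(1).$$
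Since $c_\tau\ge2$, the first assertion follows.

Write a minimum bisection as $\sigma\in\{\pm1\}^n$, and let $h=A\sigma$. Exchanging vertices with $\sigma_i=1$ and $\sigma_j=-1$ changes the cut by $h_i-h_j+2A_{ij}$, which must be nonnegative. Hence the integer $\beta=1+\min\{h_i:\sigma_i=1\}$ satisfies $|\beta|\le n$ and
$$\sigma_i\big((A\sigma)_i-\beta\big)\ge-1\quad\text{for all }i. \tag{3.3}$$
Take $b_1=-\beta/(2n)$. ∎

Regularity will follow from an anticoncentration bound.

**Lemma 3.4.** *Let $p_j:I\to[0,1]$ be continuously differentiable on an interval $I$, and let $w_j\in[-1,1]$. Under $\mathbb P_r$, let $H=\beta+\sum_jw_j\xi_j$, where the $\xi_j$ are independent Bernoulli variables with means $p_j(r)$. Suppose that $\sum_jw_jp_j'\ge\gamma D$ and $\sum_j|p_j'|\le D$ on $I$, where $D>0$ and $0<\gamma\le1$. Then for $u\ge1$,*
$$\int_I\mathbb P_r(|H|\le u)\,dr\le\frac{21u}{\gamma^2D}.$$

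*Proof.* Let $\ell=4u/\gamma$, and let $\Gamma$ satisfy $\Gamma'(h)=e^{-|h|/\ell}$. By the mean value theorem,
$$\frac d{dr}\mathbb E_r\Gamma(H)=\sum_jp_j'w_j\,\mathbb E_r\Gamma'(H_j)$$
for random variables $H_j$ with $|H_j-H|\le1$. We have $|\Gamma'(H_j)-\Gamma'(H)|\le(2/\ell)\Gamma'(H)\le(\gamma/2)\Gamma'(H)$. The derivative is therefore at least
$$\tfrac12\gamma D\,\mathbb E_r\Gamma'(H)\ge\tfrac12\gamma De^{-1/4}\,\mathbb P_r(|H|\le u).$$
Integrate over $I$, and use that the range of $\Gamma$ has length $2\ell$. ∎

**Lemma 3.5.** *Assume (A0) and (A1). There are $\delta,\eta,c>0$ and $\phi\ge1$ such that, for large $n$, the following hold with probability at least $1-e^{-cn}$.*

*(a) If $\tau\in\mathcal T$ and a labeling $z$ satisfy $\Phi(\tau)\ge\Phi^*-\eta$ and $\|T(z)-\tau\|\le\eta$, then $\tau\in\mathcal T_\delta$, and $z$ is $\phi$-regular for every rule attached to $\tau$.*

*(b) $\max_z\Phi(T(z))\ge\Phi^*-\eta/4$.*

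*Proof.* Let $F_n$ be the empirical distribution of the positions, and let $\mu^z_k=n^{-1}\sum_{j:z_j=k}\delta_{X_j}$. Let $\mathcal E_\eta$ be the event that $F_n$ is within $\eta$ of $F$ in the Wasserstein distance and that $\max_z\|T(z)-T(\mu^z)\|\le\eta$. For fixed $\eta$, this event fails with exponentially small probability. This follows from the bounded differences inequality for the first condition, and from Hoeffding's inequality with a union bound over $z$ for the second.

Assertion (b) also fails with exponentially small probability for each fixed $\eta$. To see this, fix an optimal $\mu$, give vertex $i$ the label $k$ with probability $(d\mu_k/dF)(X_i)$, and apply the same inequalities.

It remains to show that $\mathcal E_\eta$ implies (a) for suitable constants and large $n$. Otherwise, for each $m$ there is a counterexample with $n\ge m$, $\delta=\eta=1/m$ and $\phi=m$. Along a subsequence, $\mu^z$ converges weakly to a population partition $\mu$. Then $\tau\to T(\mu)$, so $\mu$ is optimal. By (A1), $\tau\in\mathcal T_{1/m}$ for large $m$, and so it is regularity that fails. Along a further subsequence, the offending rules converge to a rule attached to $T(\mu)$. By (A0), the functions
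$$x\mapsto\frac1n\sum_j\kappa(x,X_j)\theta_{kz_j}+b_k$$
converge uniformly to $g_k$, together with their gradients.

Fix $k\ne l$ and put $H=f_{0k}(z)-f_{0l}(z)$. By (A1), there are $\gamma>0$ and a finite cover of $\mathcal X$ by convex subsets of two kinds. On a set of the first kind, $|g_k-g_l|\ge2\gamma$. On a set of the second kind, the derivative of $g_k-g_l$ in some fixed direction is at least $2\gamma$.

If $X_0$ is in a set of the first kind, then $H$ has conditional mean of modulus at least $\gamma n$ and conditional variance at most $n$. Chebyshev's inequality bounds the probability of $|H|\le u$ by $Cu/n$ for $1\le u\le\gamma n/2$, and this bound is trivial for larger $u$. On a set of the second kind, apply Lemma 3.4 along each line in the given direction, with $w_j=\theta_{kz_j}-\theta_{lz_j}$ and $D$ a constant multiple of $n$. Since the density is bounded, this set also contributes at most $Cu/n$.

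Summing over the cover and over $k\ne l$ gives $p_z(u)\le C'u/n$ for all $u\ge1$, with $C'$ independent of $m$. This is a contradiction. ∎

*Proof of Theorem 2.7.* For integers $\Lambda\ge1$ and $s\ge\log n$, consider the following procedure, which gives up at once if $n<n_0(1/\Lambda)$.

1. Apply Lemma 3.1 with $U=[n]$ and $\epsilon=1/(8\Lambda)$, obtaining a set $\mathcal N$ of labelings. Call $\tau\in\mathcal T^n$ a *candidate* if it is within $1/\Lambda$ of $T(\mathcal N)$ and $\Phi_n(\tau)\ge\max_{\mathcal N}Q$. Give up unless every candidate lies in $\mathcal T_{1/\Lambda}$.
2. Apply Lemma 3.2 to each rule attached to each candidate $\tau$, using only $2nb_1\in\mathbb Z$ under (C5). Give up if such a run produces an alarm $\hat z$ with $\|T(\hat z)-\tau\|\le1/\Lambda$.
3. Evaluate $Q$ on every labeling in every listed container, and return the best labelings.

The running time is at most $n^{C(K,\Lambda)}K^{400\Lambda^2s}$.

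On any graph, the answer is correct unless the procedure gives up. Indeed, let $z$ maximize $Q$. Then $T(z)$ is a candidate, and by Lemma 3.3, $z$ is $s$-stable for one of the rules tried for it. By Lemma 3.2(b), either $z$ lies in a listed container or the procedure gives up.

Now assume (A0) and (A1), and take the constants of Lemma 3.5. Fix $\Lambda\ge\max\{C_0\phi,1/\delta,1/\eta\}$ so large that $\Phi$ varies by at most $\eta/4$ over distances of $1/\Lambda$. Suppose that $n$ is large, that the event of Lemma 3.5 occurs, and that the event of Lemma 2.5 occurs with $B=400\Lambda^2$.

By Lemma 3.5(b), every candidate has $\Phi(\tau)\ge\Phi^*-\eta$. By Lemma 3.5(a), step 1 does not give up, and any alarm that stops step 2 is $\phi$-regular. By Lemma 3.2(a), such an alarm would be $Bt$-stable with $N_{\hat z}(t)>C_0\phi t$ for some $t\ge s$, contrary to Lemma 2.5. The procedure thus gives up with probability at most $n^Ce^{-s}+e^{-cn}$.

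The final algorithm spends half its time on exhaustive search. It divides the other half among all pairs $(\Lambda,s)$ in proportion to $(\Lambda s)^{-2}$, and returns the first answer produced. It is always correct and uses no knowledge of the model.

To prove (2.1) at a value $s_0\le cn-1$, take the $\Lambda$ above and $s=\lceil s_0+(C+1)\log n+1\rceil$. For larger $s_0$, and for bounded $n$, exhaustive search gives (2.1) after the constant is enlarged. ∎

*Proof of Theorem 2.6.* Assumption (A0) holds, so we verify (A1). Let $\mu$ be optimal. Put $m_k=\int x\,d\mu_k$ and $\bar m=\sum_km_k$, so that $O_{kl}=m_k^\top m_l$. Since $F$ has a density, $0<x^\top y<1$ for almost every pair. Hence $T(\mu)\in\mathcal T^\circ$ provided no class is empty. Each $g_k-g_l$ is affine. It therefore suffices to show that no class is empty and that no $g_k-g_l$ vanishes identically on $\mathbb R^d$.

*(C1) and (C2).* For nonempty classes, put $\nu_k=m_k/\pi_k$ and $p_{kl}=\nu_k^\top\nu_l$. Then $\Phi=\sum\pi_k\pi_l\psi(p_{kl})$, with $\psi$ strictly convex. Every nonempty class can be split into two parts with different means $\nu',\nu''$. The three inner products of these means are not all equal, because $\|\nu'-\nu''\|^2>0$. By Jensen's inequality, the split strictly increases $\Phi$.

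It follows that no class is empty. Also, no two classes have the same mean, since they could be merged at no cost and then split with a gain. Up to a common positive factor,
$$g_k(x)=\sum_l\pi_l\big[\psi(p_{kl})+\psi'(p_{kl})(x^\top\nu_l-p_{kl})\big]. \tag{3.4}$$
Thus, for $j\ne k$,
$$(g_k-g_j)(\nu_k)=\sum_l\pi_l\big[\psi(p_{kl})-\psi(p_{jl})-\psi'(p_{jl})(p_{kl}-p_{jl})\big].$$
This is positive unless $p_{kl}=p_{jl}$ for all $l$, which would force $\nu_k=\nu_j$.

*(C3).* Use the weights $O_k=m_k^\top\bar m$ in place of $\pi_k$, and put $\nu_k=m_k/O_k$. Since $d\ge2$, each nonempty class can be split into parts with nonproportional means, and hence with different $\nu$. All the $\nu_k$ lie on the hyperplane $x^\top\bar m=1$. On that hyperplane, (3.4) holds with the new weights, up to a term that does not depend on $k$. The preceding argument applies.

*(C4).* Let $\Pi$ be the projection orthogonal to $\bar m$. Then $\Phi=2\|\Pi m_1\|^2$, and its maximum is positive because $d\ge2$. Both classes are thus nonempty, and $g_1-g_2$ is a positive multiple of $x^\top\Pi m_1$.

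*(C5).* The penalty forces $\pi_1=\pi_2$. Since $O_{11}+O_{22}=\frac12(\|\bar m\|^2+\|m_1-m_2\|^2)$, an optimum has $m_1\ne m_2$. The gradient of $g_1-g_2$ is $(m_1-m_2)/2$. ∎

## 4 Sparse graphs

We now consider minimum bisection for $A\sim\mathrm{RDPG}(F,\rho)$ with $\rho\to0$, and write $\Delta=n\rho$. Define
$$\gamma=\max\Big\{\Big\|\int x\,\chi\,dF\Big\|:\ |\chi|\le1,\ \int\chi\,dF=0\Big\}.$$
Let $\mathcal H$ be the compact set of pairs $(v,b)$ in which $v=\int x\chi\,dF$ for a maximizing $\chi$, and $b$ is a median of $v^\top X_1$. The hyperplanes $\{v^\top x=b\}$ are the optimal cuts of the population. Let $\omega$ be the volume of the unit ball of $\mathbb R^{d-1}$, with $\omega=1$ if $d=1$.

**Theorem 4.1 (Sparse RDPG).** *Suppose that $\mathbb E X_1X_1^\top$ is invertible, that $\gamma>0$, and that $\Delta\ge\log^{c}n$ for a sufficiently large absolute constant $c$. Suppose that $F$ has a density of at most $\gamma^2/(4000\,\omega)$ on an open set containing all the hyperplanes $\{v^\top x=b\}$, $(v,b)\in\mathcal H$. Then an algorithm running in time $n^{O(d)}$ returns a minimum bisection with probability tending to one.*

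The bound on the density does not shrink with $n$, and $F$ may have atoms away from the optimal cuts.

**Example 2 (Sparse RDPG).** Give mass $(1-\epsilon)/2$ to each of the points $(0.5,\pm0.4)$, which are the two blocks of [21, Example 1]. Spread the remaining mass $\epsilon$ uniformly over $[0.45,0.55]\times[-0.4,0.4]$. By symmetry, every optimal cut passes through $(0.5,0)$, and $v\to\pm(0,0.4)$ as $\epsilon\to0$. The theorem therefore applies for every small fixed $\epsilon>0$, although a linear number of vertices fill the space between the blocks.

We use two published bounds. Under the hypotheses on $\Delta$ and $\mathbb EX_1X_1^\top$, with probability tending to one there is an orthogonal matrix $W$ such that
$$\|A-\rho XX^\top\|_2=o(\Delta),\qquad \max_i\|W\hat X_i-\sqrt\rho\,X_i\|=o(\sqrt\rho). \tag{4.1}$$
The first follows from [25]. The second is the sparse form, proved in [27], of the main lemma of [21]. The strategy of reducing to small components follows [9].

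*Proof of Theorem 4.1.* For $(v,b)\in\mathcal H$, let $\mathcal S_r=\{x\in\mathcal X:|v^\top x-b|\le r\}$. By compactness, there is $\delta\in(0,1)$ such that the density bound holds on every $\mathcal S_{3\delta}$. Since $\mathcal X$ lies in the unit ball,
$$F(\mathcal S_r)\le\gamma r/2000\qquad(r\le3\delta). \tag{4.2}$$
The function $\chi$ that defines $v$ also maximizes $\int\chi\,v^\top x\,dF$ under the same constraints. Hence $\chi=\operatorname{sign}(v^\top x-b)$ almost everywhere.

*Step 1: locating the optimum.* Consider any sequence of realizations for which $F_n\to F$, (4.1) holds, and all degrees are at most $2\Delta$. Let $\sigma$ be a minimum bisection, with $\beta$ as in (3.3). Along a subsequence, $n^{-1}\sum_j\sigma_j\delta_{X_j}\to\chi\,dF$ and $\beta/\Delta\to b$.

Uniformly over sign vectors,
$$\frac{\sigma^\top A\sigma}{n\Delta}=\Big\|\frac1n\sum_j\sigma_jX_j\Big\|^2+o(1).$$
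Every admissible function in the definition of $\gamma$ is a weak limit of bisections, so $\chi$ is a maximizer. With $v=\int x\chi\,dF$, we have $\|A\sigma/\Delta-Xv\|=o(\sqrt n)$. By (3.3), $\sigma_i(v^\top X_i-b)\ge-o(1)$ for all but $o(n)$ vertices. Thus $b$ is a median, $(v,b)\in\mathcal H$, and $\sigma$ differs from $\bar\sigma_i=\operatorname{sign}(v^\top X_i-b)$ in $o(n)$ places.

Choose a sufficiently fine finite net $\mathcal H_0\subset\mathcal H$. We conclude that, with probability tending to one, some $(v,b)\in\mathcal H_0$ has $|\beta/\Delta-b|\le\delta/10$, and $\sigma$ differs from the corresponding $\bar\sigma$ in at most $\delta n/10$ places.

By Bernstein's inequality and (4.2), we may also assume that every vertex has $(A\bar\sigma)_i=\Delta(v^\top X_i+o(1))$, and has at most $\delta\Delta/10$ neighbors positioned in $\mathcal S_\delta$. Let $D=\{i:X_i\notin\mathcal S_\delta,\ \sigma_i\ne\bar\sigma_i\}$. By (3.3), each $i\in D$ has $|(A(\sigma-\bar\sigma))_i|\ge0.8\,\delta\Delta$, and so has at least $0.3\,\delta\Delta$ neighbors in $D$. Then (4.1) gives
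$$0.3\,\delta\Delta|D|\le\rho|D|^2+o(\Delta)|D|\le(0.1\,\delta+o(1))\Delta|D|.$$
Hence $D$ is empty, and $\sigma=\bar\sigma$ outside $\mathcal S_\delta$.

*Step 2: the algorithm.* A partial labeling is a vector $y\in\{-1,0,1\}^n$, with unlabeled set $U=\{i:y_i=0\}$. Write $\deg_U(i)$ for the number of neighbors of $i$ in $U$. A *move* selects $i\in U$ with
$$|(Ay)_i-\beta|>\deg_U(i)+1$$
and sets $y_i=\operatorname{sign}((Ay)_i-\beta)$. By (3.3), if $\sigma$ extends $y$, then it still does so after the move. An available move remains available, with the same sign, when other vertices are labeled. The terminal state therefore does not depend on the order of the moves.

The algorithm tries every integer $|\beta|\le n$ and every $(\hat v,\hat b_1,\hat b_2)$ with $\hat b_1\le\hat b_2$ on a grid of mesh $1/n$ in $[-3,3]^{d+2}$. It starts with $y_i=-1$ if $\hat v^\top\hat X_i<\hat b_1$, with $y_i=1$ if $\hat v^\top\hat X_i>\hat b_2$, and with $y_i=0$ otherwise. It then makes moves until none is available.

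If all components of the unlabeled graph have at most $4\log n$ vertices, the algorithm finds the best bisection extending the terminal state. To do so, it enumerates the labelings of each component and combines them by dynamic programming on the number of positive labels. It returns the best bisection found over all trials.

By (4.1), some grid point near $\big(W^\top v,\ \sqrt\rho(b-2\delta),\ \sqrt\rho(b+2\delta)\big)$ gives a start that agrees with $\bar\sigma$ where it is nonzero, labels every vertex outside $\mathcal S_{3\delta}$, and labels none inside $\mathcal S_\delta$. By Step 1, $\sigma$ extends this start. Compare it with the *ideal* start
$$y_i^0=\bar\sigma_i\mathbf 1\{X_i\notin\mathcal S_{3\delta}\}.$$
Since moves remain available, the algorithm labels every vertex that the ideal process labels. It remains to bound the terminal components of the ideal process, for each fixed $(v,b)\in\mathcal H_0$ and $\beta$.

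*Step 3: the components are small.* By (4.2) and the law of large numbers, with probability tending to one every extension $y$ of $y^0$ satisfies
$$\Big\|\frac1n\sum_jy_jX_j-v\Big\|\le\gamma/2. \tag{4.3}$$

For a set $J$ of $r$ vertices, let $y^J$ be the terminal state of the ideal process on the graph with $J$ deleted. Suppose that $J$ is a terminal unlabeled component in the full graph. The same sequence of moves is legal after deleting $J$, since only the degrees $\deg_U$ change, and they decrease. The resulting state is terminal, because no other unlabeled vertex is adjacent to $J$. The terminal state of the full graph therefore equals $y^J$ outside $J$. In particular, every $i\in J$ satisfies
$$X_i\in\mathcal S_{3\delta},\qquad |H_i|\le\deg_J(i)+1,\qquad\text{where } H_i=\sum_{j\notin J}A_{ij}y^J_j-\beta .$$

Condition on the positions and edges outside $J$, and suppose that $y^J$ satisfies (4.3). The pairs $(X_i,H_i)$, $i\in J$, are then independent. Apply Lemma 3.4 along lines parallel to $v$, with parameters $\gamma/2$ and $D=\Delta$. The density bound gives
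$$\mathbb P(X_i\in\mathcal S_{3\delta},\ |H_i|\le u)\le0.021\,u/\Delta\qquad(u\ge1).$$

The graph on $J$ can be coupled to lie inside an Erdős–Rényi graph $G'$ with edge probability $\rho$, independent of the positions and of all other edges. We claim that
$$\mathbb E\Big[\mathbf 1\{G'\text{ is connected}\}\prod_{i\in J}(\deg_{G'}(i)+1)\Big]\le\rho^{-1}(5r\rho)^r. \tag{4.4}$$
Let $M$ be binomial with parameters $\binom r2$ and $\rho$, and put $a=3\max\{1,r\rho\}$. Then
$$\mathbb E(a+2M/r)^r\le a^r\,\mathbb Ee^{2M/a}\le a^re^{r/2}\le(5\max\{1,r\rho\})^r .$$
If $r\rho>1$, this proves (4.4) by the arithmetic–geometric mean inequality. If $r\rho\le1$, first sum over the $r^{r-2}$ spanning trees of $J$. Each is present with probability $\rho^{r-1}$ and adds at most $2$ to the average degree, so (4.4) follows again.

The expected number of components of size $r$ for which (4.3) holds is thus at most
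$$\Big(\frac{en}r\Big)^r\Big(\frac{0.021}\Delta\Big)^r\rho^{-1}(5r\rho)^r\le ne^{-r}.$$
The sum of this bound over $r\ge4\log n$, over $\beta$ and over $\mathcal H_0$ tends to zero. ∎

## 5 The blockmodel posterior

We return to dense graphs. Fit a $K$-class blockmodel with independent uniform priors on the vector of class proportions and on the edge probabilities. The posterior probability of a labeling is proportional to
$$w(z)=\prod_kn_k!\ \prod_{k\le l}\frac{e_{kl}!\,(n_{kl}-e_{kl})!}{(n_{kl}+1)!}.$$
Here $n_k$ is the size of class $k$, while $n_{kl}$ and $e_{kl}$ count the vertex pairs and the edges between classes $k$ and $l$. Up to a known factor, the marginal likelihood is the sum of these $K^n$ weights.

**Theorem 5.1.** *Let $A\sim\mathrm{RDPG}(F)$ with $F$ of bounded density, or more generally assume (A0) and (A1) for (C1). For every $c>0$ there is a deterministic polynomial-time algorithm, depending on the model and on $c$, with the following property. For large $n$, with probability at least $1-n^{-c}$, it lists a set of labelings of posterior probability at least $1-n^{-c}$.*

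Summing over the list gives the posterior to within $n^{-c}$ in total variation, and the marginal likelihood to relative error $n^{-c}$.

*Proof.* Take $\eta$ and $\phi$ from Lemma 3.5, and let $s=C_1\log n$ with $C_1$ large. For each $\tau\in\mathcal T^n\cap\mathcal T^\circ$, apply Lemma 3.2 to the attached rule with $\Lambda=C_0\phi$. List all labelings in the resulting containers. This takes polynomial time.

With probability at least $1-n^{-c}$, the events of Lemma 3.5 and of Lemma 2.5 with $B=1$ both occur. Suppose that $\Phi(T(z))\ge\Phi^*-\eta$, and that no change of one label increases $n^2Q$ by more than $s$. By Lemmas 3.3 and 3.5, $z$ is $s$-stable and $\phi$-regular for the rule attached to $T(z)$. By Lemmas 2.5 and 3.2(b), it is listed.

It remains to bound the mass of the other labelings. Stirling's formula gives, uniformly in $z$,
$$\log w(z)=\tfrac12n^2Q(z)+\sum_k\log n_k!+O(\log n).$$
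By Lemma 3.5(b), the labelings with $\Phi(T(z))<\Phi^*-\eta$ have total posterior probability at most $\exp(-\eta n^2/4+O(n\log n))$.

Any other unlisted $z$ differs in one label from some $z'$ with $w(z)\le n^{O(1)}e^{-s/2}w(z')$. Each $z'$ arises from at most $nK$ labelings in this way. These labelings therefore have total posterior probability at most $n^{O(1)}e^{-s/2}$. Taking $C_1$ large completes the proof. ∎

## 6 Discussion

The perfect clustering theorem of [21] rests on a gap between the latent positions of different blocks. Our results show that exact optimization does not need such a gap. It is enough that the preferences of the vertices be spread out, so that few of them are nearly indifferent at any given scale. A bounded latent density provides this, and Lemma 2.5 shows that the property survives optimization over all partitions.

These are results about complexity, and the dense algorithm is not practical as it stands. Its exponent is large and depends on $F$ and $K$. It would be useful to know whether a nondegenerate population optimum allows a running time near $n^2$. We have also kept $K$ fixed, so the theorems do not cover blockmodel approximations with a growing number of classes, as in [28].

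The sparse result is narrower than the dense one. It treats only bisection, requires a small density near the cut, and does not certify its answer. A heuristic calculation suggests that some condition on the density is needed. About $1/\rho$ vertices remain undecided, and they span a random graph of bounded average degree. Theorem 4.1 covers densities for which that graph is subcritical. At large densities it should have a giant component, and the remaining problem then resembles bisection of a sparse Erdős–Rényi graph, which is closely tied to spin glasses [11]. Whether there is a computational transition at a critical boundary density remains open.
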